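\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Ew}{E^{\mathrm{wt}}}
\newcommand{\Em}{E^{\mathrm{mean}}}
\newcommand{\Ev}{E^{\mathrm{var}}}
\newcommand{\Ch}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Error of Transformer Neural Processes\\ for Posterior Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely can a Transformer Neural Process (TNP) with $L$ self-attention layers match a Gaussian Process posterior? We determine the optimal worst-case error, constant included, for linear-kernel contexts of size $n$ and condition number $\kappa$, when width times precision is small compared with $n$. The attention scores and feedforward maps may be nonlinear functions of the representations. Write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Under the usual mask, which hides the target from the context, the optimal error is $\frac{\kappa-1}{2}\rho^L$ for the posterior weights and $(\sqrt\kappa-1)\rho^L$ for the posterior mean. For the posterior variance it is $\frac{\kappa-1}{2\kappa}$, so depth does not help. If the context can see the target, the errors for the mean and variance fall to $(\sqrt\kappa-1)\rho^{2L}$ and $2\rho^{2L+1}/(1+\rho^{2L+1})^2$. These formulas fix the required depth to within one layer and double the leading constant in a lower bound stated by Young. The restrictions on width and precision cannot be dropped.
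\end{abstract}

\section{Introduction}

A Neural Process \cite{garnelo} maps a context set and a target location to a predictive distribution in one forward pass. Transformer Neural Processes \cite{nguyen} and prior-data fitted networks \cite{muller} do this with self-attention, and Gaussian Process (GP) regression is their standard test case. Exact GP prediction solves a linear system in the kernel matrix $K$, and an attention layer can carry out one step of an iterative solver.

Young \cite{young} argued that attention can do little more. His depth lower bound states that approximating $K^{-1}y$ to accuracy $\varepsilon$ requires
\begin{equation}\label{eq:young}
L\ \ge\ \frac{\sqrt\kappa}{4}\log\frac{c}{\varepsilon}
\end{equation}
layers, where $\kappa$ is the condition number of $K$. This leaves a gap to the depth of Chebyshev iteration. It also concerns a vector of $n$ weights, whereas a prediction consists of one mean and one variance.

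We therefore ask: \emph{what is the smallest error that $L$ layers can achieve for each part of the posterior?}

We answer this up to a factor $1-O((L+1)^5B/n)$, where $B$ is roughly the number of bits that attention delivers to one token in one layer. For the weights, and $n$ large enough, our result replaces \eqref{eq:young} by
\begin{equation}\label{eq:new}
L\ \ge\ \frac{\sqrt{\kappa-1}}{2}\log\frac{\kappa-1}{2\varepsilon}-1.
\end{equation}
The leading constant is optimal, and there is a new term of order $\sqrt\kappa\log\kappa$. We obtain equally sharp results when the network outputs a single number. These show that letting the context see the target halves the depth needed for the mean. They also show that a masked TNP estimates the variance no better, in the worst case, than a network with no self-attention. Unlike \eqref{eq:young}, our statements restrict the width, and we show that this is necessary: at width $2n+1$, the depth is only logarithmic in $\kappa$.

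\section{Related Work}

The closest result is \eqref{eq:young}, which \cite{young} states with no condition on width. The argument there linearizes the network at $y=0$ and treats the Jacobian as a fixed polynomial in $K$. However, its linearization error contains a curvature term that does not vanish with $\varepsilon$, and the coefficients of the polynomial depend on the context. Section~\ref{sec:resources} shows that an additional hypothesis is needed. Our proof uses no linearization.

Several papers construct transformers for kernel regression. Yan et al.\ \cite{yan} implement preconditioned Richardson iteration. Kang, Lee and Cheng \cite{kang} approximate both the posterior mean and the posterior variance, using a first layer in which the context attends to the target. Our variance bound shows that narrow networks need such a step. Wide transformers can run Newton's iteration for the inverse \cite{fu}, which is the idea behind Proposition~\ref{prop:wide}.

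Communication complexity is a standard source of transformer lower bounds. We use the device of exchanging partial softmax sums from Sanford, Hsu and Telgarsky \cite{sanford}. Bounds on total communication give depth--width tradeoffs for graph problems \cite{sanford,bechler}, and Chen, Peng and Wu \cite{chen} separate depths for causally masked transformers. Here the context attends to itself without a mask, and the total communication needed is small. What must be counted is the number of rounds.

The optimality of polynomial methods is classical for algorithms that access a matrix through matrix--vector products \cite{nemirovsky}; see \cite{derezinski} for recent bounds with explicit constants. Arjevani and Shamir \cite{arjevani} prove round lower bounds for distributed optimization under a structural assumption on the iterates. An attention head may apply a nonlinear function to each kernel entry, so it lies outside these models.

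Our hard inputs follow Montanaro and Shao \cite{montanaro}, who prove query lower bounds by combining tridiagonal matrices from approximation duality with Feynman's clock construction. Our adversary has the round-by-round form familiar from pointer chasing \cite{nisan,viola}. The ingredient we add is a geometric measure of how uncertain a vector remains. It yields indistinguishable inputs with almost opposite answers, which is what exact constants for scalar outputs require. The extremal polynomials are classical \cite{achieser,privalov}, as is the doubling of degree for bilinear forms \cite{golub}.

\section{Preliminaries}

A context consists of locations $x_1,\dots,x_n\in\R^D$, forming the columns of $X$, and labels $y\in\R^n$. The target is $x_*\in\R^D$. We use the linear kernel, so $K=X^\top X$ and $k_*=X^\top x_*$. Every positive definite matrix arises in this way when $D\ge n$. The posterior \emph{weights}, \emph{mean} and \emph{variance} are
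\[
K^{-1}y,\qquad \mu=k_*^\top K^{-1}y,\qquad \sigma^2=\|x_*\|^2-k_*^\top K^{-1}k_*.
\]
Fix $\kappa>1$ and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An input is \emph{admissible} if the spectrum of $K$ lies in $[1/\kappa,1]$, $\|y\|\le1$ and $\|x_*\|\le1$. The \emph{error} of a network is the supremum of its Euclidean error over admissible inputs.

\paragraph{Masked TNP.}
Let $\calA$ be a finite set of $D\times D$ matrices that contains $I$ and is closed under transposition. It defines the pair features
\[
g(x,x')=\bigl(\|x\|,\ \|x'\|,\ (x^\top Ax')_{A\in\calA}\bigr).
\]
Token $i$ starts in the state $h_i^{(0)}=h(x_i,y_i)\in\R^d$. Each of the $L$ layers has $H$ heads. A head computes
\[
s_{ij}=s\bigl(h_i^{(\ell-1)},h_j^{(\ell-1)},g(x_i,x_j)\bigr),\qquad
a_i=\frac{\sum_j e^{s_{ij}}\,v(h_j^{(\ell-1)})}{\zeta+\sum_j e^{s_{ij}}}\in\R^d.
\]
Here $\zeta=0$ gives ordinary softmax and $\zeta=1$ adds a null token; either is allowed. The layer then sets
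\[
h_i^{(\ell)}=\Phi\bigl(h_i^{(\ell-1)},a_i^1,\dots,a_i^H\bigr)\in\R^d.
\]
All maps may vary with the layer, the head and the token indices. The \emph{readout} is any function of $x_*$, the features $g(x_i,x_*)$, and all states of all layers. It therefore covers any stack of cross-attention layers from the target to the context.

Scores that ignore $g$ give the representation-based attention of \cite{young}. The features $g$ add exact kernel values and full-rank dot products between locations, at no cost in width.

\paragraph{Target-aware TNP.}
Here $s$, $v$ and $\Phi$ also receive $x_*$ and the features $g(x_i,x_*)$ of the tokens they act on. The target may in addition take part in self-attention as an extra token, with an initial state computed from $x_*$.

\paragraph{Precision.}
A TNP has \emph{precision} $p\ge1$ if it meets either of the following conditions.
\begin{enumerate}
\item[(i)] \emph{Discrete.} The weights $e^{s_{ij}}$ and the coordinates of the initial states and values are multiples of $2^{-p}$, of magnitude at most $2^p$. The maps are otherwise arbitrary.
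\item[(ii)] \emph{Lipschitz.} Arithmetic is exact. The scores and the coordinates of the initial states and values have magnitude at most $2^p$. The maps $s$, $v$, $\Phi$ and the readout are $2^p$-Lipschitz, jointly in the states and head outputs they receive. States, values and head outputs carry the maximum norm. No regularity is required of the encoder, or in the other arguments.
\end{enumerate}
The \emph{bandwidth} of the network is
\[
B=Hd\,\bigl(p+\log_2(n/\rho)\bigr).
\]

\section{Polynomial Predictors}

For an integer $r\ge0$, define
\[
\Ew_r=\frac{\kappa-1}{2}\rho^r,\qquad
\Em_r=(\sqrt\kappa-1)\rho^r,\qquad
\Ev_r=\frac{2\rho^{r+1}}{(1+\rho^{r+1})^2}.
\]
These errors come from replacing $K^{-1}$ by a suitable polynomial of degree $r$. Note that $\Ev_0=(\kappa-1)/(2\kappa)$.

\begin{proposition}[Upper Bounds]\label{prop:upper}
For all $n$, $D$ and $L$, there are masked TNPs with $L$ layers and errors at most $\Ew_L$, $\Em_L$ and $\Ev_0$ for the weights, mean and variance. There are target-aware TNPs with $L$ layers and errors at most $\Em_{2L}$ and $\Ev_{2L}$ for the mean and variance.

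These networks have $d=6$, $H=2$, $\calA=\{I\}$ and Lipschitz precision $O(\log(n(L+1)\kappa/\rho))$. Their maps do not depend on token indices.
\end{proposition}

Each layer multiplies by $K$ once. A target-aware network does this to both $y$ and $k_*$, and the inner product of the results has degree $2L$. Appendix~\ref{app:upper} gives the construction.

\section{Masked Transformer Neural Processes}

In the lower bounds, $C$ is a sufficiently large absolute constant and
\[
\theta=\frac{C(L+1)^5B}{n}.
\]

\begin{theorem}[Optimal Error of Masked TNPs]\label{thm:masked}
Let $D\ge2|\calA|n$. Every masked TNP with $L$ layers and bandwidth $B$ has error at least
\begin{enumerate}
\item[(a)] $(1-\theta)\,\frac{\kappa-1}{2}\,\rho^L$ for the weights;
\item[(b)] $(1-\theta)\,(\sqrt\kappa-1)\,\rho^L$ for the mean;
\item[(c)] $(1-\theta)\,\frac{\kappa-1}{2\kappa}$ for the variance.
\end{enumerate}
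Each bound holds already on inputs with condition number exactly $\kappa$.
\end{theorem}

\begin{proof}[Proof outline]
The complete proof is in Appendices~\ref{app:chain} and~\ref{app:lower}. It has three parts.

\emph{(1) Hard inputs.} We split the context into groups of $m$ tokens and couple consecutive groups by rotations $O_1,\dots,O_N$. The coupling strengths are chosen so that the quantity of interest is a constant plus or minus $E\,w^\top O_N\cdots O_1u$. Here $u$ and $w$ are unit vectors and $E$ is the claimed optimal error.

\emph{(2) Simulation.} We give each rotation to a different player. One layer can be simulated by one round in which every player sends far fewer than $m^2$ bits.

\emph{(3) Adversary.} Such messages let the players follow $u$ through only one rotation per round. Its image under the next rotation can still be close to almost any point of the sphere. This produces two inputs with the same messages for which $w^\top O_N\cdots O_1u$ is near $1$ and near $-1$.
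\end{proof}

The loss $\theta$ is relative, so the theorem remains sharp when the optimal error is exponentially small in $L$. Part (c) reflects the fact that a masked context must prepare for every target at once. For the mean it can do so by storing $n$ weights. For the variance it would have to store a quadratic form.

\section{Target-Aware Transformer Neural Processes}

A target-aware network needs to compute only one number, and it can work from both ends of the expression $k_*^\top K^{-1}y$. The next theorem shows that this gains exactly the doubling of degree in Proposition~\ref{prop:upper}.

\begin{theorem}[Optimal Error of Target-Aware TNPs]\label{thm:aware}
Let $D\ge2|\calA|n$. Every target-aware TNP with $L$ layers and bandwidth $B$ has error at least
\[
(1-\theta)(\sqrt\kappa-1)\rho^{2L}\quad\text{for the mean},\qquad
(1-\theta)\frac{2\rho^{2L+1}}{(1+\rho^{2L+1})^2}\quad\text{for the variance}.
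\]
Each bound holds already on inputs with condition number exactly $\kappa$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, runs the adversary from both ends of a chain of $2L+1$ rotations. For the weights, seeing the target does not help, as one sees by fixing $x_*=0$.

\begin{remark}[Other Kernels]
Suppose that $\tau^{-2}k(\tau x,\tau x')\to x^\top x'$ uniformly on the unit ball as $\tau\to0$. One example is the covariance of an RBF process conditioned to vanish at the origin. Scaling all locations by $\tau$ turns a TNP into another TNP with the same depth and bandwidth. The posterior mean under $k$ at the scaled locations converges to $\mu$, uniformly on admissible inputs. Hence both lower bounds for the mean hold for $k$, up to $o(1)$ in the error and the condition number.
\end{remark}

\section{Depth, Width and Precision}\label{sec:resources}

\begin{corollary}[Depth to Within One Layer]\label{cor:depth}
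Let $E(L)$ be one of $\Ew_L$, $\Em_L$, $\Em_{2L}$ and $\Ev_{2L}$, and consider the corresponding task and architecture. Let $L^*$ be the least $L$ with $E(L)\le\varepsilon$. Then $L^*$ layers suffice for error $\varepsilon$. If $D\ge2|\calA|n$ and $n\ge C\kappa(L^*)^5B$, then $L^*-1$ layers are necessary at bandwidth $B$.
\end{corollary}

Since $\log(1/\rho)=2\operatorname{artanh}(1/\sqrt\kappa)=2\operatorname{arsinh}(1/\sqrt{\kappa-1})$, we have
\[
\frac{\sqrt{\kappa-1}}{2}\le\frac{1}{\log(1/\rho)}\le\frac{\sqrt\kappa}{2}.
\]
This gives \eqref{eq:new}. The required ratio $n/B$ is polynomial in $\kappa$ and $\log(1/\varepsilon)$. For fixed $\kappa$, $\varepsilon$ and $H$, and $p=O(\log n)$, the corollary covers widths up to a constant multiple of $n/\log n$. It cannot extend much further.

\begin{proposition}[Linear Width]\label{prop:wide}
Let $0<\varepsilon\le1$. There is a masked TNP with $d=2n+1$, $H=2$, Lipschitz precision $O(\log(2n\kappa))$ and
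\[
1+\bigl\lceil\log_2\bigl(1+\kappa\log(\kappa/\varepsilon)\bigr)\bigr\rceil
\]
layers that computes the weights with error at most $\varepsilon$. Each token holds its own weight in its final state.
\end{proposition}

Appendix~\ref{app:resources} proves both statements. At still larger width, depth plays no role even in the architecture of \cite{young}. With the encoding $e_i\otimes(x_i,y_i)$, one layer of uniform attention passes the entire context to the decoder.

Precision must be limited as well. Take one head with $\zeta=1$, value $1$ and weights $e^{s_{ij}}=2^{qj}\lfloor2^{q-2}(K_{ij}+2)\rfloor$. Its output determines $\sum_je^{s_{ij}}$, whose digits in base $2^q$ list the rounded $i$th row of $K$. At precision $O(nq)$, one layer thus gives the readout every entry of $K$ to $q-2$ bits.

\section{Discussion}

Table~\ref{tab:summary} collects the results. In each case, at fixed depth, a network of width six is asymptotically as accurate as any network of bandwidth $o(n)$.

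\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Quantity & Architecture & Optimal error & Depth, to leading order\\
\midrule
Weights & either & $\frac{\kappa-1}{2}\rho^L$ & $\frac12\sqrt\kappa\log(\kappa/\varepsilon)$\\
Mean & masked & $(\sqrt\kappa-1)\rho^L$ & $\frac12\sqrt\kappa\log(\sqrt\kappa/\varepsilon)$\\
Mean & target-aware & $(\sqrt\kappa-1)\rho^{2L}$ & $\frac14\sqrt\kappa\log(\sqrt\kappa/\varepsilon)$\\
Variance & masked & $\frac{\kappa-1}{2\kappa}$ & no gain from depth\\
Variance & target-aware & $\frac{2\rho^{2L+1}}{(1+\rho^{2L+1})^2}$ & $\frac14\sqrt\kappa\log(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Optimal errors when $(L+1)^5B=o(n)$, and the resulting depths for large $\kappa$ and small $\varepsilon$.}
\label{tab:summary}
\end{table}

The results have three limitations. First, they concern the worst case, and typical targets may be much easier. Second, the hard inputs have dimension proportional to $n$. We do not determine the depth for RBF or Mat\'ern kernels in fixed dimension, where a token can hold its whole location. Third, we have not optimized the exponent $5$ in $\theta$.

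For architecture design, the results quantify the cost of the usual mask. The mask allows one encoding of the context to serve every target. In exchange, a narrow network needs twice the depth for the mean and cannot approximate the variance uniformly.

\appendix

\section{Upper Bound Proofs}\label{app:upper}

\subsection{Extremal Polynomials}

We include a derivation of the classical polynomials, because the lower bounds use their points of alternation.

\begin{lemma}[Equioscillation]\label{lem:poly}
Let $r\ge0$. There are polynomials $P^{\mathrm{wt}}$ and $P^{\mathrm{mean}}$ of degree at most $r$, and $F$ of degree at most $r+1$ with $F(0)=1-\Ev_r$, such that the functions
\[
\lambda^{-1}-P^{\mathrm{wt}}(\lambda),\qquad
\sqrt\lambda\,\bigl(\lambda^{-1}-P^{\mathrm{mean}}(\lambda)\bigr),\qquad
F(\lambda)
\]
are bounded in magnitude on $[1/\kappa,1]$ by $\Ew_r$, $\Em_r$ and $\Ev_r$, respectively. For each function there are nodes $1/\kappa=\lambda_0<\dots<\lambda_{r+1}=1$ such that its value at $\lambda_i$ is $(-1)^i$ times its bound.
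\end{lemma}

\begin{proof}
Put $\lambda=(1-\rho z)(1-\rho/z)/(1+\rho)^2$. As $z$ moves along the upper unit semicircle from $1$ to $-1$, $\lambda$ increases from $1/\kappa$ to $1$. For $\nu\in\{0,1,2\}$, the expression
\[
R_\nu(\lambda)=\tfrac12\bigl[z^{r+1}(1-\rho/z)^\nu+z^{-r-1}(1-\rho z)^\nu\bigr]
\]
is a polynomial of degree at most $r+1$ in $z+1/z$, and hence in $\lambda$.

On the semicircle, $R_\nu$ is the real part of $z^{r+1}(1-\rho/z)^\nu$. This number has modulus $((1+\rho)\sqrt\lambda)^\nu$. Its argument moves continuously from $0$ to $(r+1)\pi$, because $1-\rho/z$ has positive real part and is real at both ends. So $|R_\nu(\lambda)|\le((1+\rho)\sqrt\lambda)^\nu$, and equality holds with alternating signs at $r+2$ points that include both endpoints. Setting $z=\rho$ gives
\[
R_0(0)=\tfrac12(\rho^{r+1}+\rho^{-r-1}),\qquad
R_\nu(0)=\tfrac12\rho^{-r-1}(1-\rho^2)^\nu\quad(\nu=1,2).
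\]
Define the three polynomials by
\[
1-\lambda P^{\mathrm{wt}}=\frac{R_2}{R_2(0)},\qquad
1-\lambda P^{\mathrm{mean}}=\frac{R_1}{R_1(0)},\qquad
F=\frac{R_0}{1+R_0(0)}.
\]
The three amplitudes are $2\rho^{r+1}/(1-\rho)^2=\Ew_r$, $2\rho^{r+1}/(1-\rho)=\Em_r$ and $1/(1+R_0(0))=\Ev_r$.
\end{proof}

\subsection{The Networks}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{Step 1: Predictors.}
The vector $P^{\mathrm{wt}}(K)y$ has error at most $\Ew_r$. Since $\|Xz\|=\|K^{1/2}z\|$ for all $z$, the number $k_*^\top P^{\mathrm{mean}}(K)y$ has error at most $\Em_r$.

For the variance, write $F(\lambda)=F(0)-\lambda P^{\mathrm{var}}(\lambda)$ and use
\[
F(0)\|x_*\|^2-k_*^\top P^{\mathrm{var}}(K)k_*=x_*^\top F(XX^\top)x_*.
\]
We have $\sigma^2=x_*^\top\mathbf 1_{\{0\}}(XX^\top)x_*$, and $|F-\mathbf 1_{\{0\}}|\le\Ev_r$ on the spectrum of $XX^\top$. So the error is at most $\Ev_r$. For $r=0$ the readout computes this directly, which settles the masked variance. All three polynomials $P$ are bounded by $2\kappa$ on $[1/\kappa,1]$.

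\emph{Step 2: One layer multiplies by $K$.}
Use two heads with $\zeta=1$, scores $\log(2\pm K_{ij})$ and values $(1,z_j)$. The first output coordinate of a head is $Z/(1+Z)$, where $Z=\sum_j(2\pm K_{ij})\le3n$. Dividing the other coordinates by $1-Z/(1+Z)$ gives $\sum_j(2\pm K_{ij})z_j$. Half the difference between the two heads is $\sum_jK_{ij}z_j$.

\emph{Step 3: Evaluating the polynomials.}
The matrix $M=((\kappa+1)I-2\kappa K)/(\kappa-1)$ has spectrum in $[-1,1]$. Expand $P(K)=\sum_jc_j\Ch_j(M)$ in Chebyshev polynomials, so that $|c_j|\le4\kappa$.

By Step 2 and the three-term recurrence, two state coordinates suffice to produce $\Ch_\ell(M)y$ at layer $\ell$. A third accumulates $P(K)y$ when $r=L$. This gives the masked networks for the weights and the mean.

A target-aware network also runs the recurrence on $k_*$. For $r=2L$, the identity $\Ch_{L+j}=2\Ch_L\Ch_j-\Ch_{L-j}$ gives $P(K)=\Ch_L(M)P_1(M)+P_0(M)$. Here $P_0$ and $P_1$ have degree at most $L$ and Chebyshev coefficients $O(\kappa)$. Two accumulators compute $P_0(M)y$ and $P_1(M)y$, for six coordinates in all. Then
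\[
k_*^\top P(K)y=\langle\Ch_L(M)k_*,P_1(M)y\rangle+\langle k_*,P_0(M)y\rangle
\]
is a sum over tokens of a function of the final state and the token's entry of $k_*$. For the variance, replace $y$ by $k_*$.

\emph{Step 4: Precision.}
All states are $O((L+1)\kappa)$. The divisor in Step 2 is at least $1/(3n+1)$, and the coefficients defining $M$ are $O(1/\rho)$. Clip all arguments to the ranges that occur. The bounds and Lipschitz constants are then polynomial in $n$, $L+1$, $\kappa$ and $1/\rho$.
\end{proof}

\section{Chains of Rotations}\label{app:chain}

\subsection{One Rotation}

We use concentration of measure on the special orthogonal group \cite[Theorem~5.17]{meckes}. There is an absolute constant $c_0>0$ with the following property. If $m\ge3$, $O$ is Haar distributed on $SO(m)$, and $f$ is $1$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr[f(O)\le\E f(O)-t]\le e^{-c_0mt^2}\qquad(t\ge0).
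\end{equation}
The \emph{size} of a subset of $SO(m)$ means its outer Haar measure, so no measurability assumptions are needed. For a nonempty subset $U$ of the unit sphere in $\R^m$, define
\[
\omega(U)=\E_z\dist(z,U),
\]
where $z$ is uniform on the sphere.

\begin{lemma}[Propagation]\label{lem:step}
Let $m\ge3$ and $q>0$, and let $S\subseteq SO(m)$ have size at least $2^{-q}$. Every nonempty subset $U$ of the sphere contains a vector $v$ such that $Sv=\{Ov:O\in S\}$ satisfies
\[
\omega(Sv)\le\omega(U)+\frac{\sqrt{q/c_0}}{m}.
\]
\end{lemma}

\begin{proof}
Let $\Delta(O)$ be the Frobenius distance from $O$ to $S$. It is $1$-Lipschitz and vanishes with probability at least $2^{-q}$. Taking $t=\E\Delta$ in \eqref{eq:conc} gives $\E\Delta<\sqrt{q/(c_0m)}$.

For fixed $z$, the vector $Oz$ is uniform on the sphere. Also $\E_z\|Az\|\le\|A\|_F/\sqrt m$ for every matrix $A$. Hence
\[
\E_z\,\omega(Sz)=\E_O\E_z\dist(Oz,Sz)
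\le\E_O\inf_{O'\in S}\E_z\|(O-O')z\|
\le\frac{\E\Delta}{\sqrt m}<\frac{\sqrt{q/c_0}}{m}.
\]
The map $v\mapsto\omega(Sv)$ is $1$-Lipschitz, because rotations are isometries. So for every $z$,
\[
\inf_{v\in U}\omega(Sv)\le\omega(Sz)+\dist(z,U).
\]
Averaging over $z$ proves the claim.
\end{proof}

\subsection{The Chain Game}

\begin{definition}[Chain Game]
An input consists of unit vectors $u,w\in\R^m$ and rotations $O_1,\dots,O_N\in SO(m)$. Its \emph{value} is
\[
\xi=w^\top O_N\cdots O_1u.
\]
Player $j$ holds $O_j$. In each of $T$ rounds, all players simultaneously write $b\ge1$ bits on a board. The message of player $j$ is any function of $O_j$ and the board at the start of the round. The vector $u$ is posted at the end of the first round. The vector $w$ is posted at the end of the last round in the \emph{one-sided} game, and at the end of the first round in the \emph{two-sided} game.
\end{definition}

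\begin{lemma}[Indistinguishable Opposites]\label{lem:chain}
Let $m\ge3$. Suppose $N=T$ in the one-sided game, or $N=2T-1$ in the two-sided game. For every protocol there are two inputs with the same final board whose values satisfy
\[
\xi^+\ge1-\frac{8T^3b}{c_0m^2},\qquad \xi^-\le-1+\frac{8T^3b}{c_0m^2}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\sqrt{Tb/c_0}/m$. We first treat the two-sided game.

\emph{Step 1: The invariant.}
After round $t$, for $1\le t\le T-1$, we maintain the following.
\begin{itemize}
\item The vectors $u,w$ are fixed, as are the rotations $O_j$ with $j<t$ or $j>N+1-t$.
\item Every other $O_j$ ranges over a set $S_j$ of size at least $2^{-tb}$. All inputs in the resulting product set give the same board.
\item The sets
\[
U_t=S_t\,O_{t-1}\cdots O_1u,\qquad
W_t=S_{N+1-t}^\top\,O_{N+2-t}^\top\cdots O_N^\top w
\]
satisfy $\omega(U_t)\le t\gamma$ and $\omega(W_t)\le t\gamma$.
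\end{itemize}
For $t=0$ nothing is fixed, every $S_j$ is $SO(m)$, and $U_0=W_0$ is the whole sphere.

\emph{Step 2: Round $t+1<T$.}
The board so far is fixed, so each new message depends only on the sender's rotation. For $t+1\le j\le N-t$, split $S_j$ according to this message and keep a part of largest size. By subadditivity, its size is at least $2^{-(t+1)b}$.

Apply Lemma~\ref{lem:step} to $U_t$ and the new $S_{t+1}$. We obtain $v\in U_t$ with $\omega(S_{t+1}v)\le(t+1)\gamma$. If $t=0$, fix $u=v$. Otherwise fix $O_t\in S_t$ with $O_t\cdots O_1u=v$. This is possible because $S_t$ was not split in this round, and it determines the message of player $t$.

Do the same at the other end with $W_t$ and $S_{N-t}^\top$, fixing $w$ if $t=0$ and $O_{N+1-t}$ otherwise. Transposition preserves size. The invariant now holds for $t+1$.

\emph{Step 3: The last round.}
For $t=T-1$, the only set to be split is $S_T$. Treat the left end as in Step 2. This fixes $u,O_1,\dots,O_{T-1}$ and gives a set $U_T$ with $\omega(U_T)\le T\gamma$.

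Since $\omega(-U_T)=\omega(U_T)$, some point $z$ of the sphere satisfies
\[
\dist(z,U_T)+\dist(z,-U_T)+\dist(z,W_{T-1})\le3T\gamma.
\]
So there are $v^+,v^-\in U_T$ and $w'\in W_{T-1}$ with $\|w'-v^+\|\le4T\gamma$ and $\|w'+v^-\|\le4T\gamma$. If $T=1$, fix $w=w'$. Otherwise fix $O_{T+1}\in S_{T+1}$ with $O_{T+1}^\top\cdots O_N^\top w=w'$.

Finally choose $O_T^+,O_T^-\in S_T$ that produce $v^+$ and $v^-$. The two inputs give the same board, and
\[
\pm\xi^\pm=\pm\langle w',v^\pm\rangle\ge1-8T^2\gamma^2.
\]

In the one-sided game, no message depends on $w$. Run the same argument at the left end only, splitting $S_j$ for $t+1\le j\le N$. In Step 3, take $W_{T-1}$ to be the whole sphere and set $w=w'$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\subsection{Tridiagonal Matrices}

The next lemma is a weighted form of the duality used in \cite{montanaro}.

\begin{lemma}[Corner Entry]\label{lem:jacobi}
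Let $\lambda_0<\dots<\lambda_N$ and $\tau_0,\dots,\tau_N>0$. Suppose that a function $f$ and a polynomial $P$ of degree less than $N$ satisfy $\tau_i(f-P)(\lambda_i)=(-1)^iE$ for all $i$. Then there are $\gamma\ne0$ and a symmetric tridiagonal matrix $J$, indexed by $0,\dots,N$ and with eigenvalues $\lambda_i$, such that
\[
f(J)_{N0}=\gamma E.
\]
Every eigenvector of $J$ has a nonzero last coordinate. If all $\tau_i=1$, then $|\gamma|=1$. If all $\tau_i=\sqrt{\lambda_i}$, then $(J^{-1})_{NN}=\gamma^2$.
\end{lemma}

\begin{proof}
Let $\pi_i=\prod_{l\ne i}(\lambda_i-\lambda_l)$, which has sign $(-1)^{N-i}$. Give $\lambda_i$ probability proportional to $1/(\tau_i|\pi_i|)$. Let $q_0=1,q_1,\dots,q_N$ be the orthonormal polynomials of this measure. Let $J$ be the matrix of multiplication by $\lambda$ in this basis. It is symmetric and tridiagonal, has eigenvalues $\lambda_i$, and satisfies $f(J)_{jl}=\langle q_j,fq_l\rangle$.

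Put $\chi(\lambda_i)=(-1)^i\tau_i$. For a polynomial $Q$ of degree less than $N$, the inner product $\langle\chi,Q\rangle$ is proportional to $\sum_iQ(\lambda_i)/\pi_i$. This sum is the coefficient of $\lambda^N$ in the Lagrange interpolant of $Q$, so it vanishes. Hence $q_N=\gamma\chi$ for some $\gamma\ne0$, and
\[
f(J)_{N0}=\gamma\langle\chi,f-P\rangle=\gamma E.
\]
The eigenvector for $\lambda_i$ is proportional to $(q_j(\lambda_i))_j$, and $q_N(\lambda_i)\ne0$. The last two claims follow from $\|q_N\|=1$ and $(J^{-1})_{NN}=\gamma^2\langle\chi,\chi/\lambda\rangle$.
\end{proof}

\subsection{The Hard Inputs}

\begin{lemma}[Embedding a Chain]\label{lem:embed}
Let $N=r+1\ge1$, $m=\lfloor n/(N+1)\rfloor\ge3$ and $D\ge2|\calA|n$. Divide the tokens into groups $0,\dots,N$ of size $m$ and a remainder. For each of the three tasks, the inputs of the chain game can be mapped to admissible inputs with condition number $\kappa$ so that the following hold.
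\begin{enumerate}
\item[(a)] For $j\ge1$, the locations of group $j$ depend only on $O_j$. So do the features of pairs within group $j$ and of pairs between groups $j-1$ and $j$. All other context locations and context pair features are constant.
\item[(b)] The target and the features $g(x_i,x_*)$ and $g(x_*,x_i)$ depend only on $(u,w)$. The labels vanish outside group $0$. On group $0$ they equal $u$ for the weights and the mean, and they vanish for the variance.
\item[(c)] For the weights, the inner product of $w$ with block $N$ of $K^{-1}y$ is $\pm\Ew_r\xi$. For the mean, $\mu=\pm\Em_r\xi$. For the variance, $\sigma^2=c\pm\Ev_r\xi$. The signs and $c$ do not depend on the input.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Locations.}
Choose $2n$ unit vectors in $\R^D$ such that $z^\top Az'=0$ for all distinct $z,z'$ among them and all $A\in\calA$. This can be done greedily: each new vector faces fewer than $2|\calA|n$ linear constraints, and $\calA$ is closed under transposition. The vectors are orthonormal because $I\in\calA$.

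Use $(N+2)m$ of them as the columns of matrices $V_0,\dots,V_{N+1}\in\R^{D\times m}$. Use $n-(N+1)m$ others as the locations of the remainder. These contribute only an identity block to $K$, and we omit them from the formulas.

Let $\Gamma$ have rows $0,\dots,N$ and columns $0,\dots,N+1$, with $\Gamma_{jj}=\beta_j$, $\Gamma_{j,j+1}=\alpha_j$ and all other entries zero. We choose it in Steps 2 and 3. With $O_0=I$, the locations of group $j$ are the columns of
\[
X_j=\beta_jV_jO_j^\top+\alpha_jV_{j+1}.
\]
Their norms are constant. For $A\in\calA$,
\[
X_j^\top AX_{j-1}=\beta_j\alpha_{j-1}O_jV_j^\top AV_j,\qquad
X_j^\top AX_l=0\quad\text{if }|j-l|\ge2.
\]
This proves (a). We will choose $x_*$ as a function of $(u,w)$ in the span of $V_0$ and $V_{N+1}$. The rotations affect only components along $V_1,\dots,V_N$, so (b) holds with the stated labels.

Put $Q_j=O_j\cdots O_1$, with $Q_0=Q_{-1}=I$, and let $\widetilde V_l=V_lQ_{l-1}$. Then $X_jQ_j=\sum_l\Gamma_{jl}\widetilde V_l$. Writing $Q=\diag(Q_0,\dots,Q_N)$ and $J=\Gamma\Gamma^\top$, we get
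\begin{equation}\label{eq:gauge}
XQ=\widetilde V(\Gamma^\top\otimes I_m),\qquad K=Q(J\otimes I_m)Q^\top,
\end{equation}
where $\widetilde V=[\widetilde V_0,\dots,\widetilde V_{N+1}]$ has orthonormal columns. Below, the spectrum of $J$ is always a set of nodes from Lemma~\ref{lem:poly}. So $K$ is admissible and has condition number exactly $\kappa$.

\emph{Step 2: Weights and mean.}
Apply Lemma~\ref{lem:jacobi} with $f(\lambda)=1/\lambda$. For the weights, use $P^{\mathrm{wt}}$, its nodes, and $\tau_i=1$. For the mean, use $P^{\mathrm{mean}}$, its nodes, and $\tau_i=\sqrt{\lambda_i}$. Let $\Gamma$ consist of a zero column followed by the lower bidiagonal Cholesky factor of $J$.

By \eqref{eq:gauge}, block $N$ of $K^{-1}y$ is $(J^{-1})_{N0}Q_Nu$. This proves (c) for the weights, where we take $x_*=0$.

For the mean, take $x_*=V_{N+1}w$. Then $k_*$ equals $\alpha_Nw$ on group $N$ and vanishes elsewhere. The Cholesky factor is triangular with last diagonal entry $\alpha_N$, so $\alpha_N^{-2}=(J^{-1})_{NN}=\gamma^2$. Therefore
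\[
\mu=\alpha_N\gamma\,\Em_r\,\xi=\pm\Em_r\xi.
\]

\emph{Step 3: Variance.}
The function $\mathbf 1_{\{0\}}-F$ alternates with amplitude $\Ev_r$ on the $N+2$ points $0,\lambda_0,\dots,\lambda_N$, and $F$ has degree at most $N$. Lemma~\ref{lem:jacobi}, with $N+1$ in place of $N$, gives a tridiagonal matrix $\widetilde J$ with these eigenvalues. The projection $\Pi$ onto its null space satisfies $|\Pi_{N+1,0}|=\Ev_r$.

The null vector has a nonzero last coordinate, so the leading principal block of $\widetilde J$ of order $N+1$ is positive definite. Cholesky factorization therefore gives $\widetilde J=\Gamma^\top\Gamma$ with $\Gamma$ of the required shape, the final pivot being zero. The matrix $J=\Gamma\Gamma^\top$ has eigenvalues $\lambda_0,\dots,\lambda_N$.

Take
\[
x_*=\frac{V_0u+V_{N+1}w}{\sqrt2}=\frac{\widetilde V_0u+\widetilde V_{N+1}Q_N^\top w}{\sqrt2}.
\]
The variance is the squared distance from $x_*$ to the span of the locations. By \eqref{eq:gauge}, it equals
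\[
x_*^\top\widetilde V(\Pi\otimes I_m)\widetilde V^\top x_*
=\tfrac12(\Pi_{00}+\Pi_{N+1,N+1})+\Pi_{N+1,0}\,\xi.\qedhere
\]
\end{proof}

\subsection{Simulating the Network}

\begin{lemma}[Simulation]\label{lem:sim}
Consider an $L$-layer TNP on the inputs of Lemma~\ref{lem:embed}, and let $0<\delta\le1$. There is a two-sided protocol with $L+1$ rounds and
\[
b=O\bigl(mHd\,((L+1)p+\log(n/\delta))\bigr)
\]
whose final board determines the network's output to within $\delta$. If the TNP is masked, the messages depend on $(u,w)$ only through the labels.
\end{lemma}

\begin{proof}
Say that player $j$ \emph{owns} the ordered pairs within group $j$ and those between groups $j-1$ and $j$. By Lemma~\ref{lem:embed}, each player knows the features of the pairs it owns. The features of all other pairs are constant or determined by $(u,w)$.

In round one, player $j$ writes the initial states of group $j$. These depend only on $O_j$. The remaining initial states are known to everyone at the end of the round.

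In round $\ell+1$, the states of layer $\ell-1$ are known to everyone. For each head, and each token $i$ in group $j-1$ or $j$, player $j$ computes
\[
Z=\sum_{i'}e^{s_{ii'}},\qquad Y=\sum_{i'}e^{s_{ii'}}v(h_{i'}^{(\ell-1)}),
\]
where the sums run over the pairs $(i,i')$ that it owns. From these numbers and the terms that nobody owns, everyone can compute all head outputs and apply $\Phi$. A message contains at most $2mH(d+1)$ numbers. In a masked network, the target enters only the readout.

\emph{Discrete precision.}
All these numbers are multiples of $2^{-2p}$ of magnitude at most $n2^{2p}$. They can be written exactly with $O(p+\log n)$ bits each.

\emph{Lipschitz precision.}
Put $\Lambda=2^p$. The players write the initial states, $\log Z$ and $Y/Z$, rounded to multiples of a number $\eta\le1$. They continue the computation from the resulting approximate states.

We use the fact that changing every score by at most $e$ changes a softmax vector by at most $2e$ in $\ell_1$. A head output is the softmax average of the partial means $Y/Z$, with scores $\log Z$. The unowned terms and the null token, if there are any, form one further part that is known exactly. Rounding therefore changes the output by at most $2\Lambda\eta+\eta\le3\Lambda\eta$. An error $e$ in the incoming states changes it by at most $2\Lambda^2e+\Lambda e\le3\Lambda^2e$.

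The largest state error $e_\ell$ at layer $\ell$ thus satisfies
\[
e_0\le\eta,\qquad e_\ell\le3\Lambda^3(e_{\ell-1}+\eta),
\]
so $e_\ell\le(6\Lambda^3)^\ell\eta$. With $\eta=\delta\Lambda^{-1}(6\Lambda^3)^{-L}$, the readout has error at most $\delta$. Each transmitted number has magnitude at most $\Lambda+\log n+1$. It therefore takes $O((L+1)p+\log(n/\delta))$ bits.
\end{proof}

\subsection{The Main Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:masked} and~\ref{thm:aware}]
Choose the degree $r$ as follows, and let $E$ be the corresponding one of $\Ew_r$, $\Em_r$ and $\Ev_r$.
\begin{center}
\begin{tabular}{lcclc}
\toprule
Case & $r$ & $N$ & Game & $T$\\
\midrule
Masked weights or mean & $L$ & $L+1$ & one-sided & $L+1$\\
Masked variance & $0$ & $1$ & one-sided & $1$\\
Target-aware mean or variance & $2L$ & $2L+1$ & two-sided & $L+1$\\
\bottomrule
\end{tabular}
\end{center}
We may assume $\theta<1$. For $C$ large enough, $m=\lfloor n/(N+1)\rfloor$ then satisfies $m\ge3$ and $m\ge n/(4(L+1))$. In every case $E\ge\rho^{2L+1}/2$. Apply Lemmas~\ref{lem:embed} and~\ref{lem:sim} with
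\[
\delta=\frac{\rho^{2L+1}}{2n}\le\frac En.
\]
The messages have $O(m(L+1)B)$ bits.

We check that the protocol has the type listed. For the masked weights and mean, the labels do not involve $w$, so the protocol is one-sided. For the masked variance, the labels vanish and there is only one player. Its $L+1$ messages depend only on $O_1$, and we merge them into one message of $O(m(L+1)^2B)$ bits. The target-aware protocol is two-sided as constructed.

Lemma~\ref{lem:chain} now gives two inputs with the same final board and $\pm\xi^\pm\ge1-\theta'$, where
\[
\theta'=O\!\left(\frac{(L+1)^4B}{m}\right)=O\!\left(\frac{(L+1)^5B}{n}\right).
\]
The network's outputs on these inputs differ by at most $2\delta$. By Lemma~\ref{lem:embed}(c), the correct outputs differ by at least $2E(1-\theta')$. For the weights, this uses the fact that both inputs have the same unit vector $w$, since $w$ is on the board. On one of the two inputs, the error is therefore at least
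\[
E(1-\theta')-\delta\ \ge\ E(1-\theta'-1/n)\ \ge\ E(1-\theta).\qedhere
\]
\end{proof}

\section{Depth and Width Proofs}\label{app:resources}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Sufficiency is Proposition~\ref{prop:upper}. For necessity, we first show that
\[
E(L+1)\le(1-1/\kappa)E(L).
\]
For the weights and the mean, this follows from $\rho\le1-1/\kappa$. For the variance, put $t=\log(1/\rho)$, so that $\Ev_{2L}=1/(2\cosh^2((L+\frac12)t))$. The claim follows from $\cosh(a+t)\ge\cosh a\cosh t$ for $a\ge0$ and $\cosh t=(\kappa+1)/(\kappa-1)$.

If $L\le L^*-2$, the hypothesis on $n$ gives $\theta\le1/\kappa$. By Theorems~\ref{thm:masked} and~\ref{thm:aware}, the error is then at least $(1-1/\kappa)E(L)\ge E(L+1)>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Put $M_t=(I-K)^{2^t}$ and $z_t=\sum_{j=0}^{2^t-1}(I-K)^jy$. After layer $t+1$, token $i$ will hold the basis vector $e_i$, row $i$ of $M_t$, and entry $i$ of $z_t$.

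The first layer applies Step 2 of the proof of Proposition~\ref{prop:upper} to the values $e_j$. This gives the rows of $K$, and hence of $M_0$. Also $z_0=y$.

In later layers, $(M_t)_{ij}\in[-1,1]$ is the inner product of the row held by token $i$ with the vector $e_j$ held by token $j$. The same two heads can therefore multiply by $M_t$. One layer computes both $M_{t+1}=M_t^2$ and $z_{t+1}=z_t+M_tz_t$. Finally,
\[
\|K^{-1}y-z_t\|=\|K^{-1}M_ty\|\le\kappa e^{-2^t/\kappa},
\]
which is at most $\varepsilon$ once $2^t\ge\kappa\log(\kappa/\varepsilon)$. All state coordinates are bounded by $\kappa$. After clipping, all bounds and Lipschitz constants are polynomial in $n$ and $\kappa$.
\end{proof}

\end{document}
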